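# Agnostic Learning of Boolean Rule Sets by Rule Sets Takes Time $2^{d^{1-o(1)}}$ Unless SAT Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rules a learning algorithm needs in order to be as accurate as the best small rule set (DNF formula) on $d$ binary features. A table of $2^d$ rules is always enough. If a polynomial-size rule set fits the data perfectly, $2^{\tilde O(\sqrt d)}$ rules and time are known to suffice. We show that with noisy labels no exponent below $1$ is possible.

Assume that, for some $\gamma_0>0$, SAT instances of length $N$ cannot be decided in randomized time $2^{N^{\gamma_0}}$. Then for every $\delta\in(0,1)$ and $a\ge1$ there is a constant $c$ with the following property. No algorithm running in time $2^{d^a}$ can find, for every distribution, at most $2^{d^{1-\delta}}$ rules whose 0-1 loss is within $d^{-c}$ of that of the best $d^c$ rules. Such running times allow every rule to be listed, so exact pricing in column generation does not remove the obstacle.

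Under the same assumption, Hamming loss cannot be minimized to within a small absolute constant even with $2^{\Omega(d)}$ rules. Moreover, if the protected attribute is not a feature, equality of opportunity at inverse-polynomial tolerance makes it hard to reach 51% accuracy with $2^{d^{1-\delta}}$ rules, even when a polynomial-size rule set is exactly fair and 99% accurate.

## 1. Introduction

A rule set predicts the positive class when at least one of its rules holds, where a rule is a conjunction of simple conditions. Because each prediction comes with a reason, rule sets are attractive whenever a person has to review the decision. Lawless, Dash, Günlük and Wei (2023), building on Dash, Günlük and Wei (2018), train them with an integer program that has one variable per rule. Their method relaxes the ideal training problem in several ways. It replaces 0-1 loss by Hamming loss, solves an NP-hard Pricing Problem under a time limit, and optimizes only over the columns generated for the linear relaxation.

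One may hope that a better method could match the accuracy of the best small rule set, perhaps at the price of extra rules. On noiseless data this is so. With exact pricing, greedy covering loses only a logarithmic factor in the number of rules. Without any oracle, Alekhnovich et al. (2008) learn $s$ rules by a rule set in time $d^{O(\sqrt{d\log s})}$, far below the $2^d$ cost of tabulating the labels. Real labels are rarely noiseless, however, and this paper shows that neither guarantee survives noise.

### 1.1 Contributions

Our lower bounds use the following assumption, which is weaker than the randomized Exponential Time Hypothesis (ETH).

**Assumption A.** *There is a $\gamma_0\in(0,1)$ such that no bounded-error randomized algorithm decides 3SAT instances of length $N$ in time $O(2^{N^{\gamma_0}})$.*

The lower bounds concern worst-case distributions and algorithms that output rule sets. They hold against running time $2^{d^a}$ for any fixed $a$. The polynomials mentioned below may depend on $a$ and $\delta$.

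- **0-1 loss.** Matching the best polynomial-size rule set to within an inverse-polynomial error takes more than $2^{d^{1-\delta}}$ rules, for every $\delta>0$ (Theorem 1). The exponent of $d$ for agnostic learning of DNF by DNF is therefore $1$, whereas it is at most $1/2$ without noise. This is our main result.
- **Hamming loss.** Matching the Hamming loss of the best polynomial-size rule set to within a small absolute constant takes $2^{\Omega(d)}$ rules (Theorem 3).
- **Fairness.** Suppose rules may not use the protected attribute. Then a single equality of opportunity constraint with inverse-polynomial tolerance makes it hard to beat a coin flip, although a small, accurate and exactly fair rule set exists (Theorem 5).

### 1.2 Related Work

**Learning rule sets by rule sets:** Pitt and Valiant (1988) proved hardness when the number of rules is fixed. Alekhnovich et al. (2008) excluded polynomial time unless NP = RP. Khot and Saket (2008) and Ghoshal and Saket (2021) proved hardness of weak learning for hypotheses of constant size or width. Koch, Strassle and Tan (2023) obtained a time bound of $d^{\tilde\Omega(\log\log d)}$ at error $1/d$ under randomized ETH. Cavalar et al. (2026) obtained $d^{\Omega(\log d)}$ for the related problem of learning monotone formulas by monotone circuits. No argument that uses noiseless data can pass $2^{\tilde O(\sqrt d)}$ for polynomial-size rule sets, and we know of no earlier lower bound that does.

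**Other hypotheses:** Hardness for unrestricted predictors rests on average-case assumptions (Daniely and Shalev-Shwartz, 2016; Vardi, 2026). Agnostic algorithms with unrestricted output are known for a single disjunction (Diakonikolas, Kane and Ren, 2025) and for DNF under the uniform distribution with queries (Gheorghiu, 2026). Kanade and Thaler (2014) compete, in time $2^{\tilde O(\sqrt d)}$, with the best polynomial-size DNF that has no false positives. They raise the same question for false negatives. Under Assumption A, Theorem 2 answers it negatively for learners that output rule sets.

**Techniques:** We use known probabilistically checkable proofs as black boxes, and we adapt several familiar ideas.

- Removing long rules through a random two-bit encoding is standard in proof complexity. A parity version appears in Koch, Strassle and Tan (2023).
- Revealing likely queries one at a time comes from Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009).
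- Lemma 8 is a form of the local decoding step in direct product testing (Impagliazzo, Kabanets and Wigderson, 2012; Dinur and Steurer, 2014).
- Vertex cover was used for noisy conjunctions by Angluin and Laird (1988), and for the Pricing Problem by Lawless et al. (2023).

The new ingredient is a pair of distributions that forces a very large rule set to act like several provers who cannot communicate.

### 1.3 Outline of the Paper

Section 2 states the results for the two losses, and Section 3 adds fairness. Section 4 builds the hard distributions. The appendices contain the remaining proofs.

## 2. Classification Framework: Boolean Rule Sets

Data points are vectors $x\in\{0,1\}^d$ with labels $y\in\{-1,1\}$. A *rule* is a conjunction of conditions $x_j=0$ or $x_j=1$. For a rule set $K$, let $\#_K(x)$ be the number of its rules that $x$ satisfies. We say that $K$ *accepts* $x$ if $\#_K(x)\ge1$ and *rejects* it otherwise.

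Logarithms are base 2, and $N$ is always assumed to be sufficiently large. A *sampler* runs in time $N^{O(1)}$ and may draw uniform integers from any given range. Fair coins simulate such draws by rejection sampling.

### 2.1 0-1 loss

For a distribution on labeled points, let $L_{01}(K)$ be the probability that $K$ rejects a positive point or accepts a negative one.

**Theorem 1 (0-1 loss).** *Under Assumption A, for every $\delta\in(0,1)$ and $a\ge1$ there is a constant $c$ for which no randomized algorithm does the following in time $2^{d^a}$. Given samples from an arbitrary distribution, it returns with probability at least $2/3$ a rule set $K$ with*
$$|K|\le 2^{d^{1-\delta}}\qquad\text{and}\qquad L_{01}(K)\le\min_{|K'|\le d^c}L_{01}(K')+d^{-c}.$$
*This remains true if the distribution is uniform on an explicitly given data set of $2^d$ points.*

In particular, no learner that outputs rule sets competes with $s$ rules up to error $\epsilon$ in time $2^{d^{1-\delta}}\mathrm{poly}(s,1/\epsilon)$. Conversely, recording the majority label at each point takes $2^d$ rules and time $2^{O(d)}\mathrm{poly}(1/\epsilon)$, so the exponent is tight.

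For $a=2$ the algorithm has time to list all $3^d$ rules and solve the master linear program exactly. The difficulty thus lies in selecting rules, even when finding them is free. By De Morgan's laws the theorem also holds for learning CNF by CNF.

Theorem 1 follows from an unconditional reduction. Given distributions $\mu_+$ and $\mu_-$, write $\mathrm{rej}_\pm(K)$ for the probability that $K$ rejects a point drawn from $\mu_\pm$.

**Theorem 2 (Gap version).** *Fix $\delta,\gamma\in(0,1)$. There are a constant $c$ and a polynomial-time algorithm that maps a 3CNF formula $\varphi$ of length $N$ to a dimension $d\in[N^{\gamma/3},N^\gamma]$, a rational $p\ge d^{-c}$, and samplers for distributions $\mu_+,\mu_-$ on $\{0,1\}^d$, such that:*

*(a) If $\varphi$ is satisfiable, some $K^*$ with at most $d^c$ rules has $\mathrm{rej}_+(K^*)=0$ and $\mathrm{rej}_-(K^*)=p$.*

*(b) Otherwise, every $K$ with at most $2^{d^{1-\delta}}$ rules satisfies*
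$$\mathrm{rej}_-(K)\le d\cdot\mathrm{rej}_+(K)+p/d.$$

Theorem 2 is proved in Appendix A, and Theorem 1 is derived from it in Appendix C.

### 2.2 Hamming loss

Hamming loss charges $1$ for a rejected positive point and $\#_K(x)$ for a negative point $x$. Let $L_h(K)$ be its expectation. This is the objective of the master integer program of Lawless et al. (2023). For this loss, constant precision is already hard.

**Theorem 3 (Hamming loss).** *There is an absolute constant $\epsilon_0>0$ such that, under Assumption A, for every $a\ge1$ there are $c,c'>0$ for which no randomized algorithm does the following in time $2^{d^a}$. Given samples from an arbitrary distribution, it returns with probability at least $2/3$ a rule set $K$ with*
$$|K|\le2^{c'd}\qquad\text{and}\qquad L_h(K)\le\min_{|K'|\le d^c}L_h(K')+\epsilon_0.$$

Hamming loss is nevertheless an attainable benchmark, provided the output is judged by its 0-1 loss. The linear relaxation gives the rules nonnegative weights of total at most an integer $s$. If $g(x)$ is the weight of the rules satisfied by $x$, it charges $\max(0,1-g(x))$ for a positive point and $g(x)$ for a negative one. Its optimum is at most $\min_{|K|\le s}L_h(K)$. We record the following standard sampling argument for comparison.

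**Proposition 4 (Threshold rounding).** *From a feasible solution of value $z$ and an integer $\lambda\ge1$, one can sample a rule set with at most $(es)^\lambda$ rules and expected 0-1 loss at most $z+1/(2\sqrt\lambda)$.*

Both proofs are in Appendix D.

## 3. Fairness

Now let each sample belong to one of two groups. The learner sees the group during training, but rules cannot refer to it. *Equality of opportunity* asks for equal false negative rates in the two groups. *Equalized odds* also asks for equal false positive rates (Hardt, Price and Srebro, 2016). The *Hamming equalized odds* of Lawless et al. (2023) replace the false positive rate by the mean of $\#_K$ on negative points.

**Theorem 5 (Fair rule sets).** *Under Assumption A, for every $\delta\in(0,1)$ and $a\ge1$ there is a constant $c$ for which no randomized algorithm does the following in time $2^{d^a}$. It is given samples from a distribution on which some rule set with at most $d^c$ rules has Hamming loss at most $0.01$ and meets all three criteria exactly. With probability at least $2/3$ it returns a rule set with at most $2^{d^{1-\delta}}$ rules, 0-1 loss at most $0.49$, and false negative rates that differ by at most $d^{-c}$.*

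On the instances in the proof (Appendix C), a single rule with one condition is 99% accurate. The hardness is therefore caused by the fairness constraint.

## 4. Constructing the Hard Distributions

### 4.1 Cells and Switches

We partition the features into *cells*. A *background* $\omega$ is a random data point in which different cells are independent and each feature is unbiased. Every cell contains a *switch*, which is a pair of features with background value uniform on $\{01,10\}$. The switch is *set* if its value is $00$. A rule can confirm that a switch is set with two conditions, or that it is not set with one.

A rule *reads* a cell if it has a condition on one of the cell's features.

**Lemma 6 (Trimming).** *Let $x$ be obtained from $\omega$ by overwriting at most $n$ cells, where these cells and their new contents are independent of $\omega$. The probability that $x$ satisfies a rule of $K$ that reads more than $w$ cells is at most $|K|2^{n-w}$.*

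*Proof.* Condition on the overwriting. Such a rule has conditions in more than $w-n$ untouched cells. These cells are independent, and each meets its conditions with probability at most $1/2$. Take a union bound over $K$. ∎

Fix an order on the rules of $K$. Let $\mathrm{read}(x)$ be the set of cells read by the first rule that $x$ satisfies, or $\emptyset$ if there is none. We will use the following observation.

$$\text{If $K$ accepts $x$ and rejects $x'$, then $x$ and $x'$ differ in a cell of $\mathrm{read}(x)$.}\tag{1}$$

### 4.2 Games

Let $q$ be a power of two. A *game* has $k$ provers and a set of *views* $\Sigma=\mathbb F_q^b$. A random string $R$ determines:

- a binary question $u_i$ for each prover $i$;
- a set of *valid* views;
- maps $\pi_{R,i}:\Sigma\to\Sigma$, where $\pi_{R,1}$ is the identity.

Functions $f_1,\dots,f_k$ from questions to $\Sigma$ form a *perfect strategy* if, for every $R$, the view $\sigma=f_1(u_1)$ is valid and $f_i(u_i)=\pi_{R,i}(\sigma)$ for all $i$. The strategy has *size* $s$ if, for each $i$ and $\alpha$, a rule set with at most $s$ rules decides whether $f_i(u)=\alpha$ on the questions $u$ that prover $i$ can receive.

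The game is *list-sound* if, for all lists $\Lambda_i(u_i)\subseteq\Sigma$ of size at most $q$,
$$\Pr_R\big[\text{some valid $\sigma$ has }\pi_{R,i}(\sigma)\in\Lambda_i(u_i)\text{ for all }i\big]\le q^{-5}.$$

**Proposition 7 (Games with small strategies).** *Fix $\xi,\beta\in(0,1)$, and let $q$ be the power of two in $[N^\beta,2N^\beta)$. Each 3CNF formula $\varphi$ of length $N$ yields a game with $k=O(\log q)$, $b=O(1)$ and questions of at most $q^\xi$ bits. The game can be sampled and evaluated in time $N^{O(1)}$. If $\varphi$ is satisfiable, it has a perfect strategy of size $N^{O(1)}$. Otherwise it is list-sound.*

The proof is in Appendix B. The number of questions may be superpolynomial, since only the strategy has to be small.

### 4.3 Tokens and Marks

Apply Proposition 7 with $\xi=\delta/8$ and $\beta=\gamma/3$, and define the constants
$$t=\lceil4/\xi\rceil,\qquad L=\lceil2(bt+3)/\xi\rceil,\qquad D=5L.$$

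Each prover is represented by $D$ *players*, so there are $P=kD$ players. Each player owns $t$ *tokens* and one *mark*. Tokens and marks are called *objects*. Let $O$ be the set of all objects, and let $O_v$ be the set of tokens of player $v$.

Each object has its own row of $q$ cells, indexed by $\mathbb F_q$. A cell in a mark row is just a switch. A cell in a token row also has room for a question and for a *key* in $\mathbb F_q^b\times\mathbb F_q$. These extra features are uniform in the background. Since $|O|=O(\log q)$, the number of features satisfies
$$N^{\gamma/3}\le q\le d\le q^{1+2\xi}\le N^\gamma.$$

Consider the following experiment.

1. Independently draw a background $\omega$, strings $R^1,\dots,R^t$ for the game, and a uniform $\sigma=(\sigma^1,\dots,\sigma^t)\in\Sigma^t$. Let $u_i^j$ be the question of prover $i$ under $R^j$, and put $\alpha_i=(\pi_{R^j,i}(\sigma^j))_{j\le t}$. Call $\sigma$ *valid* if each $\sigma^j$ is valid for $R^j$.
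2. Give each token independent uniform *data*, namely a position in its row and a key. Write $\theta$ for the data of one player's $t$ tokens, with keys $(\kappa_j,z_j)$. It defines the hash function
$$h_\theta(\alpha)=\sum_{j=1}^t\big(\langle\kappa_j,\alpha^j\rangle+z_j\big),\qquad\alpha\in\Sigma^t.$$
3. For a player $v$ of prover $i$ with token data $\theta_v$, the data of its mark is the position $h_{\theta_v}(\alpha_i)$.

To *plant* an object, set the switch at its position. For the $j$-th token of a player of prover $i$, also write $u_i^j$ and the key into that cell. For $I\subseteq O$, let $x^I$ be $\omega$ with the objects of $I$ planted.

**Positive points:** A *pattern* is a pair $(I,v)$ in which $|I|<L$ and $I$ contains no object of player $v$. The distribution $\mu_+$ outputs $x^{I\cup O_v}$ for a uniformly random pattern. The number of patterns is $W=(\log q)^{O(1)}\le d$.

**Negative points:** The distribution $\mu_-$ outputs $x^O$ if $\sigma$ is valid and the vectors $(\kappa_1,\dots,\kappa_t)$ of the $D$ players of prover 1 span $\mathbb F_q^{bt}$. Otherwise it outputs $x^{O_{v_0}}$ for a fixed player $v_0$.

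The idea is as follows. In a positive point, some player has all its tokens but no mark. A rule that accepts this point reads only a small part of each row, so it will usually accept $x^O$ as well. To prevent this it must guess where the missing mark goes, and it normally sees only that player's questions. A perfect strategy makes all the guesses succeed together with probability about $q^{-bt}$. The main work is to show that occasionally seeing other players' objects cannot replace such a strategy, even at this small probability.

## 5. Conclusion

Under Assumption A, worst-case label noise raises the exponent for learning polynomial-size rule sets by rule sets from at most $1/2$ to $1$, and exact pricing does not change this. The result needs inverse-polynomial precision, with an exponent $c$ that is large and depends on $\delta$ and $a$. Whether 0-1 loss is equally hard at constant precision remains open, as does the case of unrestricted predictors. Our fairness bound also leaves open the case where the protected attribute is a feature.

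## Appendix A. Proof of Theorem 2

Put $p_0=q^{-bt}$ and $p=p_0\prod_{j=0}^{bt-1}(1-q^{j-D})$. The product is the probability of the spanning condition, and $p\ge p_0/2\ge d^{-O(1)}$.

### A.1 The satisfiable case

Let $(f_i)$ be a perfect strategy of size $s_0=N^{O(1)}$. The rule set $K^*$ accepts when, for some player of some prover $i$, both of the following hold:

- each of its token rows has a set cell, and these cells hold questions $u^1,\dots,u^t$ and keys defining $h_\theta$;
- the switch at position $h_\theta(f_i(u^1),\dots,f_i(u^t))$ of its mark row is not set.

To write this as a rule set, choose a player. For each $j$, choose a position, a key, an answer $\alpha^j$, and one rule from the description of $f_i(u^j)=\alpha^j$. These choices determine the mark cell. Finally choose which of its two features is required to be $1$. This gives at most $2P(q^{2b+2}s_0)^t=d^{O(1)}$ rules.

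Only planted switches are set, so $K^*$ accepts $x^{I\cup O_v}$ for every pattern. Now assume the spanning condition. If $\sigma^j=f_1(u_1^j)$ for all $j$, then $\sigma$ is valid and every mark lies where $K^*$ looks, so $x^O$ is rejected. Otherwise the hash function of some player of prover 1 separates $\sigma$ from $(f_1(u_1^j))_j$, so $x^O$ is accepted. Hence $\mathrm{rej}_+(K^*)=0$ and $\mathrm{rej}_-(K^*)=p$.

### A.2 The unsatisfiable case

Let $w=\lfloor q^{1-4\xi}\rfloor$ and $\eta=q^{-\xi}$. Assume first that each rule of $K$ reads at most $w$ cells. Let $B$ be the event that $\sigma$ is valid, $x^O$ is rejected, and $x^{I\cup O_v}$ is accepted for every pattern. Since $(\emptyset,v_0)$ is a pattern, a union bound gives
$$\mathrm{rej}_-(K)\le W\,\mathrm{rej}_+(K)+\Pr[B].\tag{2}$$
We show that $\Pr[B]\le6p_0q^{-3}$. In Steps 1 to 4, fix $\omega$ and $R^1,\dots,R^t$.

**Step 1: Revealing objects that are easy to see.** A *state* $T$ is a set $I$ of objects together with data for each of them. Write $|T|=|I|$. A player is *free* if it has no object in $I$. For a free player $v$, let $x(T,v,\theta)$ be $\omega$ with the objects of $T$ planted and with the tokens of $v$ planted using data $\theta$.

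Call a cell *heavy* for $T$ if, for some free $v$, it belongs to $\mathrm{read}(x(T,v,\theta))$ with probability at least $\eta$ over uniform $\theta$. There are at most $Pw/\eta$ heavy cells. This definition does not involve $\sigma$.

Start from the empty state. While fewer than $L$ objects are revealed and some unrevealed object has its true position in a heavy cell, add the first such object and its true data to the state.

A *history* is a sequence of distinct objects with data, each lying in a cell that is heavy for the state formed by its predecessors. We also regard a history as a state. Let $\nu(T)$ be the probability that the data of $T$ would have if all data, including the positions of marks, were independent and uniform. A cell determines an object and a position, and each position has $\nu$-probability $1/q$. By induction on $\ell$,
$$\sum_{\text{histories }T,\ |T|=\ell}\nu(T)\le\Big(\frac{Pw}{\eta q}\Big)^\ell\le q^{-2\xi\ell}.\tag{3}$$

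Given $\sigma$, different players have independent data. Any proper subset of one player's $t+1$ objects has uniform data. This is clear if the mark is omitted. If token $j$ is omitted, then $z_j$ makes the mark uniform and independent of the rest. For the full set of a player's objects, each outcome has at most $q$ times its $\nu$-probability. Writing $\Pr[T\mid\sigma]$ for the probability that the true data agree with $T$, we get
$$\Pr[T\mid\sigma]\le q^{\lfloor|T|/(t+1)\rfloor}\,\nu(T)\le q^{\xi|T|}\,\nu(T).\tag{4}$$

**Step 2: Short lists.** Let $\Lambda_i(T)$ consist of those $\alpha\in\Sigma^t$ for which some free player $v$ of prover $i$ satisfies
$$\Pr_\theta\big[\text{cell $h_\theta(\alpha)$ of the mark row of $v$ is in }\mathrm{read}(x(T,v,\theta))\big]\ge\eta.$$
We claim that $|\Lambda_i(T)|\le q$.

Suppose one player contributes $J$ elements, and let $n_\theta(z)$ count those that $h_\theta$ maps to $z$. The hash values are uniform and pairwise independent, so
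$$\mathbb E_\theta\sum_{z\in\mathbb F_q}(n_\theta(z)-J/q)^2\le J.$$
At most $w$ cells are read for each $\theta$. The Cauchy–Schwarz inequality therefore gives
$$\eta J\le\mathbb E_\theta\sum_{z\text{ read}}n_\theta(z)\le\frac{wJ}q+\sqrt{wJ}.$$
As $w/q\le\eta/2$, we have $J\le4w/\eta^2\le4q^{1-2\xi}$. Summing over the $D$ players proves the claim.

Say that $\sigma$ *fits* $T$ if it is valid and $\alpha_i\in\Lambda_i(T)$ for all $i$. Let $M(T)$ be the number of $\sigma$ that fit $T$. Since $\alpha_1=\sigma$, we have $M(T)\le q$.

**Step 3: Views that do not fit.** Call a free player $v$ a *finder* if $\mathrm{read}(x(T,v,\theta_v))$ contains the cell of its own mark. Call it a *spy* if this set contains a non-heavy cell that is the position of another player's object. Let $E_T$ be the event that every free player is a finder or a spy.

Suppose $|T|<L$, $\Pr[T\mid\sigma]>0$, and $\sigma$ is valid but does not fit $T$. We claim that
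$$\Pr[E_T\mid\sigma,\ \text{the true data agree with }T]\le q^{-\xi L/2}.\tag{5}$$

Under this conditioning the players remain independent, and free players have uniform token data. Choose $i$ with $\alpha_i\notin\Lambda_i(T)$. Prover $i$ has at least $4L$ free players. On $E_T$, they include $L$ finders or $3L$ spies.

Each of these players is a finder with probability less than $\eta$. So $L$ finders occur with probability at most $2^D\eta^L$.

Given $3L$ spies, join each to another player whose object it sees in a non-heavy cell. Every subgraph on the spies has at most as many edges as vertices, so their graph is 3-colorable. Hence there is a set $S$ of $L$ spies, each seeing such an object of a player outside $S$.

Now fix a candidate set $S$ and the data of all players outside it. Their objects occupy at most $|O|$ non-heavy cells. Each member of $S$ reads one of these cells independently with probability at most $|O|\eta$. So $3L$ spies occur with probability at most $2^D(|O|\eta)^L$. Since $|O|=O(\log q)$, inequality (5) follows.

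**Step 4: Summing over histories.** Suppose $B$ occurs and the revealing process stops at a history $T$ with object set $I$ and $|I|<L$. For each free $v$, the point $x(T,v,\theta_v)=x^{I\cup O_v}$ is accepted, while $x^O$ is rejected. By (1), the first rule satisfied by $x^{I\cup O_v}$ reads the cell of an object outside $I\cup O_v$. That cell is not heavy, because the process has stopped. Thus $E_T$ occurs.

By (3) and (4), the process reaches length $L$ with probability at most $q^{-\xi L}$. By (3), (4) and (5), shorter histories that $\sigma$ does not fit contribute at most
$$\sum_{\ell\ge0}q^{-\xi\ell}\cdot q^{-\xi L/2}\le2q^{-\xi L/2}.$$
Each value of $\sigma$ has probability $p_0$, and $M(T)\le q$. So histories of length at least $t$ that $\sigma$ fits contribute at most
$$p_0\sum_{\ell\ge t}q^{1-\xi\ell}\le2p_0q^{-3}.$$
For $|T|<t$, the first inequality in (4) gives $\Pr[T\mid\sigma]\le\nu(T)$. The choice of $L$ ensures $q^{-\xi L/2}\le p_0q^{-3}$. Altogether,
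$$\Pr[B\mid\omega,R^1,\dots,R^t]\le5p_0q^{-3}+p_0\sum_{|T|<t}\nu(T)M(T).\tag{6}$$

**Step 5: Using the game.** Extend the last sum to all sequences of fewer than $t$ distinct objects with arbitrary data. Its range then no longer depends on $\omega$ or the $R^j$, and its total $\nu$-weight is at most $|O|^t$.

Fix such a $T$. There is an index $j$ for which $T$ contains no player's $j$-th token. Fix $\omega$ and all $R^{j'}$ with $j'\ne j$. For a player $v$ of prover $i$, the point $x(T,v,\theta)$ now depends on $R^j$ only through $u_i^j$. The same is therefore true of $\Lambda_i(T)$.

Project these lists to coordinate $j$ and apply list-soundness. We obtain $\Pr[M(T)>0]\le q^{-5}$, and so $\mathbb E\,M(T)\le q^{-4}$. Taking expectations in (6) and using $|O|^t\le q$ gives $\Pr[B]\le6p_0q^{-3}$.

**Step 6: Long rules.** Finally, let $K$ be any rule set with at most $2^{d^{1-\delta}}$ rules. We have
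$$d^{1-\delta}\le q^{(1+2\xi)(1-8\xi)}\le q^{1-6\xi}\le w/2.$$
Delete the rules that read more than $w$ cells. This cannot decrease $\mathrm{rej}_-$, and by Lemma 6 it increases $\mathrm{rej}_+$ by at most $2^{|O|-w/2}$. Applying (2) to the trimmed set gives
$$\mathrm{rej}_-(K)\le W\,\mathrm{rej}_+(K)+W2^{|O|-w/2}+6p_0q^{-3}\le d\cdot\mathrm{rej}_+(K)+p/d.\qquad∎$$

## Appendix B. Proof of Proposition 7

### B.1 Known tools

**Fact I (Low-error PCP with long labels).** *For all constants $\alpha,\alpha'>0$, a polynomial-time algorithm maps $\varphi$ to a list of edges $e=(v_1,v_2)$ of a bipartite graph. Each edge carries a Boolean circuit $C_e$ of size at most $N^\alpha$, which takes the labels of its two endpoints as input. Labels have a common length of at most $N^\alpha$ bits. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $N^{-\alpha'}$ fraction of the edges.*

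This is the two-prover Reed–Muller verifier based on Raz and Safra (1997) and Arora and Sudan (2003). We use the form in Dinur, Harsha and Kindler (2015, Sections 5 and 6), where the answer size also bounds the size of the predicate. The field has polynomial size and the degree parameter is a small power of $N$, so the dimension is constant.

**Fact II (Assignment testers; Ben-Sasson et al., 2006; Dinur and Reingold, 2006; Dinur, 2007).** *There are a constant $\epsilon_1\in(0,1)$ and a polynomial-time algorithm that maps a circuit to a list of two-variable constraints. The variables are the circuit's input bits and auxiliary variables over a fixed finite alphabet. Every satisfying input extends to an assignment meeting all constraints. If an input has relative distance at least $\Delta\in(0,1]$ from every satisfying input, each of its extensions violates at least an $\epsilon_1\Delta$ fraction of the constraints.*

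### B.2 A test with four tables

Let $\mathrm{Enc}$ be an explicit binary linear code for labels, with polynomial block length $n$ and relative distance at least $1/4$. Let $\mathrm{Dec}$ return the label of a nearest codeword. For each edge $e$, apply Fact II to the circuit that checks that two strings $Z^1,Z^2\in\{0,1\}^n$ are codewords whose labels satisfy $C_e$.

The *basic test* for $e$ independently draws uniform $j_1,j_2\in[n]$ and a uniform constraint. It then picks uniformly one of four variables: the two in the constraint, $Z^1_{j_1}$ and $Z^2_{j_2}$. It queries four tables.

- Tables 1 and 2 receive $j_1$ and $j_2$ respectively, and each returns a bit.
- Table 3 receives the constraint and $(j_1,j_2)$, and returns values for the four variables.
- Table 4 receives the chosen variable and returns its value.

The test accepts if the answer of table 3 satisfies the constraint and agrees with the other three answers. We write all answers in one fixed alphabet $\Gamma$ of size $2^g$, reading unused symbols as default values. Each table has $N^{O(\alpha)}$ possible queries. If a pair of labels satisfies $C_e$, their encodings extend to four tables that always pass.

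Put $\rho=\epsilon_1/128$. We claim the following.

$$\text{If tables 1 and 2 decode to labels that violate $C_e$, the test rejects with probability at least $\rho$.}\tag{7}$$

Regard table 4 as an assignment. Suppose first that its input part is at distance at least $1/32$ from every satisfying input. Then it violates an $\epsilon_1/32$ fraction of the constraints. On such a constraint, table 3 either violates the constraint or disagrees with table 4, and a disagreement is caught with probability at least $1/4$.

Otherwise each $Z^m$ is within $1/16$ of $\mathrm{Enc}(\ell_m)$, for labels $\ell_1,\ell_2$ that satisfy $C_e$. Some table $m\in\{1,2\}$ does not decode to $\ell_m$. It is then at distance at least $1/8$ from $\mathrm{Enc}(\ell_m)$, hence at least $1/16$ from $Z^m$. The test rejects with probability at least $1/64$. This proves (7).

### B.3 The game

Let $\lambda\le\rho/(128g)$ be the reciprocal of a fixed integer. Set
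$$r=18\lambda^{-2}\log q,\qquad k'=\lceil8\lambda^{-1}\ln q\rceil.$$

Draw an edge $e$ and $r$ independent basic tests for it. Let $x_m$ be the vector of the $r$ queries to table $m$. A view is a vector in $\Sigma=\Gamma^r$ of answers for table 3, and it is valid if every answer satisfies its constraint. We identify $\Sigma$ with $\mathbb F_q^b$ for $b=18g\lambda^{-2}$. A view determines the vector $y_m\in\Gamma^r$ of answers that table $m$ must give in order to agree with it.

Each table $m$ has $k'+1$ provers, and each prover is assigned a set $S\subseteq[r]$. One has $S=[r]$. The others have independent uniform sets of size $\lambda r$. A prover's question consists of a name, the set $S$, and $x_m|_S$. The name is $v_m$ for $m\le2$ and $e$ for $m\ge3$. The prover's map $\pi$ returns $y_m|_S$, padded with a fixed symbol. Prover 1 is the prover for table 3 with $S=[r]$.

The name and $S$ are written in binary, and each query is written in one-hot form. For small enough $\alpha$, questions have at most $q^\xi$ bits.

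If $\varphi$ is satisfiable, answering from tables that always pass is a perfect strategy. For a fixed name and $S$, one rule decides whether the answer equals a given vector. That rule checks the name and $S$, and requires a zero in every one-hot position whose query would receive a different answer. The strategy therefore has size $N^{O(1)}2^r=N^{O(1)}$.

### B.4 A prediction lemma

Let $\mu$ be a distribution on a finite set $\Omega$. Suppose we are given lists $\Lambda(x)\subseteq\Gamma^r$ for $x\in\Omega^r$, and lists $\Lambda_S(x_S)\subseteq\Gamma^S$ for $|S|=\lambda r$, all of size at most $q^2$. Call $(x,y)$ *plausible* if $y\in\Lambda(x)$ and $y_S\in\Lambda_S(x_S)$ for at least a $1-\lambda$ fraction of the sets $S$.

A *predictor* consists of a set $S$ of size $\lambda r$ and functions $F_i(x_S,y_S,\cdot):\Omega\to\Gamma$ for $i\notin S$. It *explains* $(x,y)$ if $F_i(x_S,y_S,x_i)\ne y_i$ for at most $8\lambda gr$ indices $i\notin S$.

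**Lemma 8.** *There is a family of at most $10\log q$ predictors such that, with probability at least $1-q^{-7}$ over $x\sim\mu^r$, every plausible pair $(x,y)$ is explained by one of them.*

*Proof.* Give $(x,y)$ the weight $\mu^r(x)$. The plausible pairs have total weight at most $q^2$. We show that any set of plausible pairs of weight at least $q^{-7}$ has half of its weight explained by one predictor. Repeating this at most $10\log q$ times proves the lemma.

Draw $(X,Y)$ from such a set in proportion to weight. Then $\Pr[X=x]\le q^9\mu^r(x)$, so $\mathrm{KL}(X\|\mu^r)\le9\log q$. Put $c_i=\mathbb E\log(1/\mu(X_i))$ and
$$\Phi(S)=H(X_S,Y_S)-\sum_{i\in S}c_i=H(Y_S\mid X_S)-\mathrm{KL}(X_S\|\mu^S).$$

By conditioning on whether $Y_S\in\Lambda_S(X_S)$, we see that the average of $\Phi(S)$ over $|S|=\lambda r$ is at most $1+2\log q+\lambda\cdot\lambda rg$. The function $\Phi$ is submodular and $\Phi(\emptyset)=0$, so its averages over sets of each size form a concave sequence. For uniform $S$ of size $\lambda r$ and uniform $i\notin S$, it follows that
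$$\mathbb E\big[\Phi(S\cup\{i\})-\Phi(S)\big]\le\lambda g+\frac{3\log q}{\lambda r}.$$

The increment equals $H(Y_i\mid X_i,X_S,Y_S)-\Delta_i$, where $\Delta_i=c_i-H(X_i\mid X_S,Y_S)$. By subadditivity and $H(Y_S)\le\lambda rg$,
$$\sum_{i\notin S}\Delta_i\le\sum_{i\notin S}c_i-H(X_{[r]\setminus S}\mid X_S)+\lambda rg=\mathrm{KL}(X\|\mu^r)-\mathrm{KL}(X_S\|\mu^S)+\lambda rg.$$
This is at most $9\log q+\lambda rg$. Since $r-\lambda r\ge r/2$,
$$\mathbb E\,H(Y_i\mid X_i,X_S,Y_S)\le3\lambda g+\frac{3\log q}{\lambda r}+\frac{18\log q}r\le4\lambda g.$$

Fix an $S$ for which the average over $i$ meets this bound. Let $F_i$ return the most likely value of $Y_i$ given $(X_S,Y_S,X_i)$. Its error probability is at most the conditional entropy. The expected number of errors is thus at most $4\lambda gr$, and Markov's inequality completes the proof. ∎

### B.5 List-soundness

Let $\varphi$ be unsatisfiable, and fix lists for all provers. For each table and name, let $\Lambda$ be the list of the prover with $S=[r]$. Let $\Lambda_S$ be the union of the lists of the other $k'$ provers, restricted to $S$. It has size at most $k'q\le q^2$. Apply Lemma 8 with the query distribution of that table. For $m\le2$ this distribution is uniform on $[n]$, so the predictors depend only on $v_m$.

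Suppose a valid view lies in all the lists. We bound the probability of this by three cases.

**Some pair $(x_m,y_m)$ is not explained.** A fixed implausible pair passes all $k'$ random sets with probability at most $(1-\lambda)^{k'}\le q^{-8}$. There are at most $q$ candidates for each table. Together with Lemma 8, this case has probability at most $8q^{-7}$.

For the other cases, define a *guess* for a table to be one of its predictors together with a string in $\Gamma^S$. For a fixed table and name there are at most $G=10\log q\cdot2^{g\lambda r}=q^{O(1)}$ guesses. Given $x_m|_S$, a guess defines a full table for each $i\notin S$.

**Some guessed tables 1 and 2 decode to labels that satisfy $C_e$.** The pair $(x_1,x_2)$ is independent of $e$, so fix it first. Each vertex then has at most $rG$ decoded labels. Choosing one of them at random for each vertex shows that this case has probability at most $(rG)^2N^{-\alpha'}$. We take $\alpha'$ large enough to make this at most $q^{-7}$.

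**Neither case occurs.** Then one guess for each table explains the view. Fix $e$ and four guesses. Let $U$ be the union of their sets $S$, and condition on the basic tests indexed by $U$. This fixes the guessed tables for all $i\notin U$, and there are at least $r/2$ such indices.

We may assume that the decoded labels violate $C_e$ at every such index, since otherwise the previous case applies. By (7), the remaining tests reject the guessed tables independently, each with probability at least $\rho$. But guesses that explain a valid view are rejected at most $32\lambda gr\le\rho r/4$ times. By the Chernoff bound, this has probability at most $e^{-\rho r/16}$. A union bound over the guesses gives
$$G^4e^{-\rho r/16}\le(10\log q)^4e^{-\rho r/32}\le q^{-7}.$$

The three cases total at most $10q^{-7}\le q^{-5}$. ∎

## Appendix C. Proofs of Theorems 1 and 5

Take $\gamma=\gamma_0/(2a)$. For $d=O(N^\gamma)$, deciding $\varphi$ with bounded error in time $2^{O(d^a)}N^{O(1)}$ contradicts Assumption A. We declare $\varphi$ unsatisfiable whenever the learner exceeds its limit on time or on the number of rules.

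**Proof of Theorem 1.** A learner can be run on the uniform distribution over a data set, so it suffices to treat data sets. Apply Theorem 2, call its constant $c_1$, and put $c=c_1+2$.

With probability $d/(d+1)$ draw a positive point from $\mu_+$. Otherwise draw a negative point from $\mu_-$. Then
$$L_{01}(K)=\frac{1+d\cdot\mathrm{rej}_+(K)-\mathrm{rej}_-(K)}{d+1}.$$
If $\varphi$ is satisfiable, $K^*$ has loss $v=(1-p)/(d+1)$. Otherwise every rule set with at most $2^{d^{1-\delta}}$ rules has loss at least $v+p/(2d)\ge v+10d^{-c}$.

Sample a data set of $2^d$ points. There are at most $\exp(2d\cdot2^{d^{1-\delta}})$ rule sets of the allowed size. By Hoeffding's inequality, with probability $1-o(1)$ all their training losses are within $d^{-c}$ of their true losses.

Run the algorithm, and declare $\varphi$ satisfiable if its output has training loss at most $v+2d^{-c}$. This happens with probability at least $2/3-o(1)$ for satisfiable formulas and $o(1)$ for the others. ∎

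**Proof of Theorem 5.** Apply Theorem 2 with $\delta/2$ and prepend two features. Since $(d+2)^{1-\delta}\le d^{1-\delta/2}$, part (b) covers every rule set the learner may return. Put $\tau=d^{-2}$, and let the two labels be equally likely.

- A negative point is $(0,0,0^d)$, and its group is uniform.
- A positive point is in group 1 with probability $1/d$, and otherwise in group 2.
- A positive point in group 1 is $(0,0,0^d)$ with probability $\tau p$. Otherwise it is $(1,0,x)$ with $x\sim\mu_+$.
- A positive point in group 2 is $(1,0,x)$ with $x\sim\mu_-$ with probability $\tau$. Otherwise it is $(1,1,0^d)$.

The single rule "the first feature is 1" has loss $\tau p/2$.

Suppose $\varphi$ is satisfiable. Add that condition to each rule of $K^*$, and add the rule "the second feature is 1". No rule holds on a negative point, and both false negative rates equal $\tau p$. All three criteria hold exactly, and the Hamming loss is $\tau p/2\le0.01$.

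Suppose $\varphi$ is unsatisfiable. A rule set that accepts $(0,0,0^d)$ or rejects $(1,1,0^d)$ has 0-1 loss at least $1/2-1/d$. Take any other rule set of the allowed size, and restrict its first two features to $(1,0)$. By Theorem 2(b), its false negative rates satisfy
$$F_1=\tau p+(1-\tau p)\,\mathrm{rej}_+,\qquad F_2=\tau\,\mathrm{rej}_-\le\frac{\mathrm{rej}_++\tau p}d\le\frac{2F_1}d.$$
Hence $F_1-F_2\ge\tau p/2$.

Choose $c$ large enough that the fair rule set above meets the size promise and $d^{-c}\le\tau p/8$. Polynomially many fresh samples estimate the loss and both rates well enough to separate the two cases. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 4

**Proof of Theorem 3.** We use the hardness of vertex cover in bounded-degree graphs (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). For an absolute constant $\rho>0$, one can map $\varphi$ in polynomial time to a graph $(V,E)$ without isolated vertices and a number $\tau$. The minimum vertex cover has size at most $\tau$ if $\varphi$ is satisfiable, and at least $\tau+\rho|E|$ otherwise.

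**Construction:** Let $\gamma$ be as in Appendix C, $m=\lceil N^{\gamma/2}\rceil$ and $k=\lceil8/\rho\rceil$. Choose a constant $t$ with $m^t\ge|V|$. Identify each vertex $u$ with a distinct vector $(u_0,\dots,u_t)\in\mathbb Z_m^{t+1}$ that has $u_0=0$.

There are $k$ *sites*, each with $t+1$ rows of $m$ switches, and each switch is a cell. Thus $d=2k(t+1)m\le N^\gamma$. Draw a background $\omega$ and an independent uniform shift $z_i\in\mathbb Z_m$ for each site. To plant $u$ at site $i$, set switch $z_i+u_j$ in row $j$ of that site, for every $j$.

Let $x^u$ be $\omega$ with $u$ planted at a uniform site. Let $x^{uv}$ be $\omega$ with $u$ and $v$ planted at two distinct uniform sites. The labeled distribution is the mixture with the following weights:

- for each edge $uv$, weight $1$ on each of $(x^{uv},1)$, $(x^{uv},-1)$ and $(\omega,-1)$;
- for each vertex $u$, weight $\deg u-1$ on $(x^u,1)$.

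The total weight is $Z\le5|E|$, and
$$Z\,L_h(K)=\sum_{uv\in E}\mathbb E\big[\max(1,\#_K(x^{uv}))+\#_K(\omega)\big]+\sum_{u\in V}(\deg u-1)\Pr[\#_K(x^u)=0].$$

For $f:V\to[0,1]$ define
$$\Psi(f)=\sum_{uv\in E}\big(1+f(u)f(v)\big)+\sum_{u\in V}(\deg u-1)(1-f(u)).$$
If $f$ is the indicator of a set $C$, then $\Psi(f)$ equals $2|E|-|V|+|C|$ plus the number of edges that $C$ does not cover. Since $\Psi$ is multilinear, its minimum is $2|E|-|V|$ plus the size of a minimum vertex cover. Put $v^*=(2|E|-|V|+\tau)/Z$.

**Satisfiable case:** Take a vertex cover $C$ with $|C|\le\tau$. For each $u\in C$, site and shift, use the rule that checks the corresponding $t+1$ switches. This gives $d^{O(1)}$ rules. Each planted vertex of $C$ makes exactly one rule hold, and no other rule holds. Hence $L_h=\Psi(1_C)/Z\le v^*$.

**Unsatisfiable case:** Let $w=\lfloor\rho m/16\rfloor$ and $|K|\le2^{w/2}$, a bound of the form $2^{\Omega(d)}$. By Lemma 6, deleting the rules that read more than $w$ cells increases $L_h$ by at most $o(1)$. So assume there are none.

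Let $x^{u,i}$ be $\omega$ with $u$ planted at site $i$, and let $f_i(u)$ indicate that it is accepted. Consider an edge $uv$ planted at sites $i\ne j$. Say there is a *clash* if $\mathrm{read}(x^{u,i})$ contains a switch set by $v$, or $\mathrm{read}(x^{v,j})$ contains one set by $u$. The point $x^{u,i}$ does not depend on $z_j$, and $x^{v,j}$ does not depend on $z_i$. So a clash has probability at most $2w/m$.

Without a clash,
$$\max(1,\#_K(x^{uv}))+\#_K(\omega)\ge1+f_i(u)f_j(v).$$
Indeed, if both indicators are $1$, the first rules satisfied by $x^{u,i}$ and by $x^{v,j}$ both hold on $x^{uv}$. If they are distinct, the count is at least $2$. If they coincide, that rule reads no planted switch, so it also holds on $\omega$.

Let $f=\frac1k\sum_if_i$. The average of $f_i(u)f_j(v)$ over $i\ne j$ is at least $f(u)f(v)-1/k$. Therefore
$$Z\,L_h(K)\ge\mathbb E\,\Psi(f)-|E|\Big(\frac1k+\frac{2w}m\Big)\ge Zv^*+\frac34\rho|E|.$$
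Allowing for the trimming, every rule set with at most $2^{w/2}$ rules has $L_h\ge v^*+\rho/10$.

Take $\epsilon_0=\rho/20$. The loss of such a rule set on one point is at most $2^d$, so $2^{O(d)}$ fresh samples estimate $L_h$ to within $\rho/100$. A learner as in the theorem would thus decide $\varphi$ in time $2^{O(d^a)}N^{O(1)}$, contradicting Assumption A. ∎

**Proof of Proposition 4.** Make $\lambda s$ independent draws. Each draw selects a rule with probability equal to its weight divided by $s$, and selects nothing with the remaining probability. Choose $j$ uniformly from $\{1,\dots,\lambda\}$, and accept a point if it satisfies at least $j$ of the draws. This classifier is a rule set with at most $\binom{\lambda s}j\le(es)^\lambda$ rules.

The number $Z$ of draws satisfied by $x$ is binomial with mean $\lambda g(x)$. The point is accepted with probability $\mathbb E\min(Z,\lambda)/\lambda$, which is at most $g(x)$ and is nondecreasing in $g(x)$. For $g(x)\le1$, this probability is at least
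$$g(x)-\frac{\mathbb E|Z-\lambda g(x)|}{2\lambda}\ge g(x)-\frac1{2\sqrt\lambda}.$$
Each point's expected error therefore exceeds its charge in the relaxation by at most $1/(2\sqrt\lambda)$. ∎
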